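\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pf}{P_{\mathrm{flat}}}

\title{\LARGE \bf Rigidity of simulation-based retraction and the need for memory in optimisation with steady state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimisation problems constrained to the steady state of an ordinary differential equation (ODE) can be solved by a single flow, in which the parameters descend while the ODE pulls the state towards the steady state manifold. We ask whether this retraction can be tuned from local information so that the flow converges globally for every globally stable model. The answer is no, even if the whole flow may be redesigned. We consider all sufficiently regular flows which depend on finitely many derivatives of the model and the objective, but not on the choice of Cartesian coordinates. With two or more state variables, each of them fails on an open set of starting points for some problem with a globally exponentially stable model and a strongly convex quadratic reduced objective. Moreover, the only such flows which always approach the steady state manifold are simulations of the model with frozen parameters. One scalar of memory removes the obstruction: an explicit flow with a self-adjusting, bounded retraction factor solves all of these counterexamples from every starting point.
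\end{abstract}

\section{Introduction}

When ODE models are fitted to equilibrium measurements, or when an operating point is designed, the state is tied to the parameters by a steady state condition. This condition can rarely be solved in closed form. Often, however, the steady state is known to be stable, so that it can be found by simulation. This article determines how far stability alone can carry an optimisation method.

We consider models
\begin{equation}
\frac{dx}{dt}=f(\theta,x),\qquad x\in\R^{n_x},\quad \theta\in\R^{n_\theta},
\label{eq:model}
\end{equation}
with $n_\theta\ge1$ and $n_x\ge2$, and the problem
\begin{equation}
\min_{\theta,x}\;J(\theta,x)\quad\text{s.t.}\quad f(\theta,x)=0.
\label{eq:problem}
\end{equation}
Fiedler, Theis and Hasenauer~\cite{FTH} proposed to solve~\eqref{eq:problem} by integrating
\begin{equation}
\frac{d\theta}{dr}=-\big(\nabla_\theta J+\hat S^T\nabla_xJ\big),\qquad
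\frac{dx}{dr}=\hat S\,\frac{d\theta}{dr}+\lambda f,\qquad
\hat S=-(\nabla_xf)^+\nabla_\theta f,
\label{eq:FTH}
\end{equation}
where $+$ denotes the pseudoinverse. The term $\lambda f$ lets the model act as its own retraction. They studied local convergence for large $\lambda$ and left open how $\lambda$ should be chosen, as large values cause stiffness. It is tempting to compute $\lambda$ from the current residual, Jacobian and gradient, to slow the parameters down far from the manifold, or to turn $f$ towards the Newton direction close to it. Does any rule of this kind work for all globally stable models?

Existing guarantees depend on the problem. The method was developed further in~\cite{Fiedler2016} and carried over to PDE constraints in~\cite{Boiger}. Picallo et al.~\cite{Picallo} showed that the sensitivity term preserves local exponential stability without time scale separation, and global stability under contraction conditions. Hauswirth et al.~\cite{Hauswirth} proved global convergence of a related flow when its gain lies below a bound given by Lyapunov and Lipschitz constants of the problem. Limits on whole classes of algorithms are known for price mechanisms~\cite{SaariSimon}, polynomial root finding~\cite{McMullen} and games~\cite{Letcher,Soleymani}, and spurious cycles are known in min-max optimisation~\cite{Hsieh}. The obstructions in~\cite{Letcher,Soleymani} derive from a game without an acceptable solution and from the topology of the solution set. In our setting the solution is unique and nondegenerate, and a globally convergent solver for the constraint is part of the data.

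In the following, we answer the question for all \emph{local methods}, that is, coordinate-independent flows whose velocity is a regular function of finitely many derivatives of $f$ and $J$. No local method converges for almost every start on every stable model (Theorem~\ref{thm:impossible}). Even feasibility is rigid: a local method which always approaches the steady state manifold must be $d\theta/dr=0$, $dx/dr=\lambda f$ (Theorem~\ref{thm:rigid}). In contrast, one additional state variable suffices for convergence (Theorem~\ref{thm:memory}). An explicit example with a least squares objective treats the flow~\eqref{eq:FTH} itself.

\section{Stable models and local methods}

We write $z=(\theta,x)$ and call a pair $P=(f,J)$ of $C^\infty$ functions a \emph{problem}. State space vectors such as $f$ are identified with $(0,f)$, and $e_1,e_2$ are the first two unit vectors of $\R^{n_x}$. Solutions of~\eqref{eq:model}, along which $\theta$ is constant, are called \emph{model orbits}. Solutions of an optimisation method are called \emph{trajectories}. A cut-off is a $C^\infty$ function with compact support and values in $[0,1]$.

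\subsection{Test problems.}

\begin{assumption}\label{as:stable}
For every $\theta$ the model has a globally asymptotically stable steady state $x_s(\theta)$, at which $\nabla_xf$ is Hurwitz.
\end{assumption}

By the implicit function theorem $x_s$ is smooth, with derivative $S=-(\nabla_xf)^{-1}\nabla_\theta f$. Problem~\eqref{eq:problem} amounts to minimising the reduced objective $\bar J(\theta)=J(\theta,x_s(\theta))$.

Our counterexamples are modifications of
\[
P_0=\big(-x,\ \tfrac12\|\theta\|^2+\tfrac12\|x\|^2\big).
\]
A \emph{test problem} is a problem which satisfies Assumption~\ref{as:stable} and equals $P_0$ outside a compact subset of $\{x\neq0\}$. It has $x_s\equiv0$, $\bar J=\frac12\|\theta\|^2$ and the unique optimum $z=0$. Its model is globally Lipschitz. By compactness, model orbits starting in the modified region reach a small ball around $x=0$ within a uniformly bounded time. Hence $\|x(t)\|\le Ce^{-t}\|x(0)\|$ with $C$ independent of $\theta$ and $x(0)$.

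We need two ways of completing local data to a test problem.

\begin{lemma}\label{lem:plant}
Let $P$ be defined near a compact set $K$, and let $v^Tf>0$ on $K$ for a constant vector $v$. Then some test problem agrees with a translate of $P$ near the corresponding translate of $K$, which lies in $\{x\ne0\}$.
\end{lemma}

\begin{proof}
Translate by $-Lv$ with $L$ large, so that $x^Tf<0$ near $K$. Take a cut-off $\chi$ supported where this holds and equal to $1$ near $K$. The model of $\chi P+(1-\chi)P_0$ has the strict Lyapunov function $\|x\|^2$.
\end{proof}

The second construction retains a model only in a thin neighbourhood of a set which winds around the origin. Let $\varphi$ be the clockwise polar angle of $(x_1,x_2)$, measured from $e_2$, so that $d\varphi=(x_2\,dx_1-x_1\,dx_2)/(x_1^2+x_2^2)$.

\begin{lemma}\label{lem:tube}
Let $\Gamma$ be a compact set disjoint from $\{x_1=x_2=0\}$, and let $f$ be a model defined near $\Gamma$ with $\kappa\,d\varphi(f)>0$ on $\Gamma$, where $\kappa\in\{\pm1\}$. Let $\chi_\delta$ be a cut-off equal to $1$ near $\Gamma$ and supported within distance $\delta$ of $\Gamma$. Suppose that
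\begin{equation}
f_\delta=\chi_\delta f-(1-\chi_\delta)x
\label{eq:tube}
\end{equation}
violates Assumption~\ref{as:stable} for arbitrarily small $\delta$. Then there are a Lipschitz curve $z(t)$, $t\ge0$, with constant $\theta$, and a measurable $w(t)\in[0,1]$, such that almost everywhere
\begin{equation}
\frac{dx}{dt}=wf-(1-w)x,\qquad w(t)=0\ \text{ if } z(t)\notin\Gamma .
\label{eq:limit}
\end{equation}
Along this curve $\kappa\varphi$ is nondecreasing and unbounded, and each value above the initial one is first attained at a point of $\Gamma$.
\end{lemma}

\begin{proof}
We use the standard passage to a differential inclusion~\cite{Filippov}. Extend $f$ from a neighbourhood of $\Gamma$ to a bounded continuous function, and choose $\rho_0,\rho_1$ with $0<\rho_0<\|x\|<\rho_1$ on $\Gamma$. For small $\delta$ we have $f_\delta=-x$ outside this shell. Assumption~\ref{as:stable} can therefore only fail if a model orbit $z_\delta(t)$ stays in the shell for all $t\ge0$. These orbits must meet the support of $\chi_\delta$, so they are uniformly bounded and uniformly Lipschitz. Along a sequence $\delta\to0$ they converge locally uniformly to a curve $z(t)$, while $\chi_\delta(z_\delta(t))$ converges weak-$*$ to a function $w$. The integral form of~\eqref{eq:model} gives~\eqref{eq:limit}.

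We have $d\|x\|/dt\le-\rho_0+Cw$ and $\|x\|\ge\rho_0$, so $\int_0^\infty w\,dt=\infty$. In particular the curve meets $\Gamma$, and we may assume $z(0)\in\Gamma$. Outside $\Gamma$ it moves radially. Hence $\varphi$ remains defined, and is locally constant while $z\notin\Gamma$. Finally $\kappa\,d\varphi/dt=w\,\kappa\,d\varphi(f)\ge c\,w$ for some $c>0$.
\end{proof}

\subsection{Local methods.}

Fix any order $k\ge1$. The \emph{jet} $j^kP(z)$ is the list of values and partial derivatives up to order $k$ of $f$ and $J$ at $z$. Under Assumption~\ref{as:stable} it belongs to the open set $\mathcal J$ of jets for which $f\neq0$ or $\nabla_xf$ is Hurwitz. A \emph{local method} is a flow
\begin{equation}
\frac{dz}{dr}=V_P(z):=F\big(j^kP(z)\big),\qquad F:\mathcal J\to\R^{n_\theta+n_x},
\label{eq:method}
\end{equation}
subject to two conditions.

\begin{assumption}\label{as:regular}
$F$ is locally Lipschitz, and it is $C^1$ on the jets with $f\neq0$.
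\end{assumption}

Trajectories are thus unique. No growth condition is imposed.

\begin{assumption}\label{as:symmetric}
For orthogonal $Q=\operatorname{diag}(Q_\theta,Q_x)$ and $QP:=(Q_x\,f\circ Q^{-1},\,J\circ Q^{-1})$ we have $V_{QP}(Qz)=QV_P(z)$.
\end{assumption}

Invariance under translations is built into~\eqref{eq:method}, so the method does not depend on the Cartesian coordinates used for $\theta$ and for $x$. Examples are quadratic penalty flows, regularised Newton and projected gradient flows, and~\eqref{eq:FTH} with a regularised inverse. Their gains may be arbitrary smooth functions of $J$, $\|f\|^2$, $\det\nabla_xf$, squared norms of higher derivatives, and so on.

Reflections in Assumption~\ref{as:symmetric} have three consequences.
\begin{itemize}
\item[(S1)] Where $P$ is locally independent of $\theta$, we have $d\theta/dr=0$ (reflect $\theta$).
\item[(S2)] For the constant problem $(v,0)$ with $v\ne0$, the velocity is $c(\|v\|)\,v$ for a scalar function $c$ (use the reflections which fix $v$).
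\item[(S3)] For a test problem, $\{x=0\}$ is invariant (reflect $x$ in $P_0$). By uniqueness it is not reached in finite time from outside.
\end{itemize}

\section{Optimisation without memory}

In this section we show that a single departure of a trajectory from the direction of $f$ can be turned into a stable cycle. We first build the cycle and then complete the problem around it, a strategy also used for counterexamples to discrete first-order methods~\cite{Goujaud}. The use of a piece of flow together with its mirror image is borrowed from Wilson's plugs~\cite{Wilson}. The difficulty here is that $F$ is unknown, and that the recurrence must be destroyed for the model while it is retained for the method.

\subsection{Construction of stable periodic orbits.}\label{sec:construction}

Fix $a>0$ with $c(a)\ne0$, and set $\kappa=\operatorname{sign}c(a)$, $v=\kappa ae_1$ and $\Pf=(v,0)$. For $\Pf$ the method moves in the direction $e_1$. We write $s=x_1$, $y=(x_2,\dots,x_{n_x})$ and $q=(\theta,y)$.

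An \emph{obstacle} is a problem with $\kappa f_1>0$ everywhere which equals $\Pf$ outside a compact subset of a cylinder $Z=\{|s|<\ell,\ \|q\|<R\}$. Its model orbits are graphs over the $s$-axis. Let $H(z)$ be the $x_2$-coordinate at which the model orbit through $z$ meets the plane $s=-\ell$. Then $H$ is a smooth first integral of the model, and we call the obstacle \emph{ordered} if $\partial H/\partial x_2>0$ everywhere.

A \emph{ray} is a trajectory starting on $s=-\ell$. It \emph{passes} if it reaches $s=\ell$; otherwise it stays in $\overline Z$ forever. A trajectory is \emph{deflected} if $V_P$ is not a multiple of $f$ at one of its points. Passing and being deflected are open conditions on the starting point.

\begin{proposition}\label{prop:cycle}
If an ordered obstacle has a deflected ray which passes, then for some test problem the method has a periodic orbit in $\{x\ne0\}$ which is orbitally stable in the sense of Lyapunov.
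\end{proposition}

\begin{proof}
\emph{(i) Links.} A \emph{link} is a compact arc of a trajectory, together with a problem defined near it, with the following properties. The arc runs from a plane $s=s_0$ to a plane $s=s_1>s_0$ and otherwise lies strictly between them. Furthermore, $\kappa f_1>0$ on the arc, and the problem equals $\Pf$ near both ends. Passing rays of obstacles are links. Neighbouring trajectories define a $C^1$ transit map in the variable $q$, and we call its derivative at the arc the \emph{transit matrix}.

Links can be translated and joined end to end, which multiplies their transit matrices. They can also be transformed by orthogonal maps of $\theta$ and of $y$. The closure $\mathcal M$ of the set of transit matrices is therefore closed under products and under these orthogonal conjugations.

Slowly varying models provide links which we can control. Let $u(z)\in\R^{n_x}$ be a smooth unit vector field, and consider
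\begin{equation}
P_L=\big(\kappa a\,u(z/L),\,0\big).
\label{eq:slow}
\end{equation}
In the variables $z/L$ and $r/L$ the method has the vector field $F(\kappa au,\,L^{-1}\kappa aDu,\dots,L^{-k}\kappa aD^ku;\,0)$. By (S2) and Assumption~\ref{as:regular}, this converges to $a|c(a)|u$ in $C^1$ on compact sets as $L\to\infty$. Transit matrices are not affected by the scaling, so they converge to those of $u$.

Let $u$ be the normalisation of $(1,-\beta(s)(y-C\theta))$, where $C$ is any matrix and $\beta\ge0$ is smooth with compact support and integral $b$. Its transit map is $(\theta,y)\mapsto(\theta,\,C\theta+e^{-b}(y-C\theta))$. Letting $L\to\infty$ and then $b\to\infty$ gives
\[
N_C:=\begin{pmatrix}I&0\\ C&0\end{pmatrix}\in\mathcal M .
\]
For $C=0$ the transit maps of the approximating links preserve $\theta$ exactly, by (S1).

\emph{(ii) The parameters can be contracted or are merely shifted.} Write the first block row of a transit matrix $M$ as $(A\ \ B)$, so that $B=\partial\theta_{\rm out}/\partial y_{\rm in}$.

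\emph{Case I: $B\ne0$ for some link.} Choose $\xi$ such that $\nu=B\xi$ is a unit vector, and put $C=-\xi\nu^TA$. Then $N_0MN_C=\operatorname{diag}(A',0)$ with the singular matrix $A'=(I-\nu\nu^T)A$. Every nonzero subspace meets the kernel of some orthogonal conjugate of $A'$ nontrivially, and applying this conjugate lowers its dimension. Hence a product of at most $n_\theta$ conjugates vanishes, and $0\in\mathcal M$.

\emph{Case II: $B=0$ for all links.} For any obstacle $P$, let $\Delta_P(q)$ be the change of $\theta$ along the passing ray from $q$. Then $\nabla_y\Delta_P=0$. We claim that $\Delta_P$ is locally constant in $\theta$ as well. Given a passing ray from $q_0$, choose $q_1\ne q_0$ with the same $\theta$ such that all rays from the segment $[q_0,q_1]$ pass. The rays from $q_0$ and $q_1$ are disjoint. Take a cut-off $\chi$ which, for $|s|\le\ell$, is $1$ near the first and $0$ near the second. Let $P'$ be the translate of $P$ by a vector $\zeta$ in the $\theta$-direction, and put $P''=\chi P'+(1-\chi)P$. For small $\zeta$ this is an obstacle, and by continuous dependence all its rays from $[q_0,q_1]$ pass. Its ray from $q_0$ is that of $P'$, and its ray from $q_1$ is that of $P$. Thus
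\[
\Delta_P(q_0-\zeta)=\Delta_{P'}(q_0)=\Delta_{P''}(q_0)=\Delta_{P''}(q_1)=\Delta_P(q_1)=\Delta_P(q_0),
\]
which proves the claim.

We now join three links to a \emph{chain}. The first, $\gamma_1$, is the given deflected ray. The second, $\gamma_2$, is its mirror image under $x_2\mapsto-x_2$. In Case I we choose the third link such that the transit matrix of the chain has norm below $1/2$. In Case II we choose it to approximate $N_0$ and to preserve $\theta$. The transit map of the chain then shifts $\theta$ by a constant, and we can achieve $\|\partial y_{\rm out}/\partial y_{\rm in}\|<1/2$. The chain is fixed from now on.

\emph{(iii) Closing the loop.} Choose a smooth arc $\omega$ in the $(x_1,x_2)$-plane which runs from $e_2$ through $\{x_1>0\}$ to $-e_2$, with $d\varphi(\omega')>0$. Let it be straight with direction $e_1$ near its start and straight with direction $-e_1$ near its end. Let $u$ be the unit tangent field of the curves parallel to $\omega$, extended independently of the other coordinates. The transit map of $u$ from the plane $s=0$ back to this plane is an isometry. For large $L$, the trajectory of~\eqref{eq:slow} from $(0,Le_2)$ thus makes a U-turn whose rescaling is $C^1$-close to $\omega$. Its transit matrix has norm below $3/2$, and its transit map preserves $\theta$ by (S1).

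Attach the chain in front of the U-turn, where it occupies $-d\le s\le0$. After the U-turn attach a straight arc of length $d$ of the constant problem $(-v,0)$. Translate the resulting arc so that the midpoint of its ends is the origin; this is a translation by $o(L)$. It now runs from a point $z_0$ through $\{s>0\}$ to $-z_0$, and the problem is $(v,0)$ near $z_0$ and $(-v,0)$ near $-z_0$. By Assumption~\ref{as:symmetric} with $Q=-I$, its image under $z\mapsto-z$ is a trajectory of the reflected problem from $-z_0$ through $\{s<0\}$ to $z_0$. The two problems agree near $\pm z_0$. We obtain an embedded periodic orbit $\Gamma$ for a problem $P$ defined near $\Gamma$.

The return map of $\Gamma$ is $T\circ T$, where $T$ is the transit along the first half followed by $-I$. The map $T$ fixes $z_0$, whose $q$-coordinates we denote by $(\theta_0,y_0)$. In Case I it is a local contraction. In Case II it maps $\theta-\theta_0$ to $-(\theta-\theta_0)$, and its $y$-component satisfies
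\[
\|T_y(\theta,y)-y_0\|\le\tfrac34\|y-y_0\|+C_0\|\theta-\theta_0\|
\]
near $z_0$ for some $C_0>0$. The sets $\{\|\theta-\theta_0\|<\varepsilon,\ \|y-y_0\|<4C_0\varepsilon\}$ are then forward invariant for small $\varepsilon$. In both cases $\Gamma$ is stable.

Let $H_1$ be the first integral of the given obstacle, translated along with $\gamma_1$. Let $H_2$ be \emph{minus} its mirror image, translated along with $\gamma_2$. Both have a positive $x_2$-derivative, and their increments $h_i$ from the start to the end of $\gamma_i$ satisfy
\begin{equation}
h_2=-h_1 .
\label{eq:mirror}
\end{equation}
For large $L$ and $i=1,2$ we have:
\begin{itemize}
\item[(a)] $\Gamma$ avoids $\{x_1=x_2=0\}$, and $\kappa\,d\varphi(f)>0$ on $\Gamma$.
\item[(b)] $x^T\nabla_xH_i>0$ on the convex hull of $\gamma_i$.
\item[(c)] $\varphi$ maps $\gamma_i$ onto an interval whose lower and upper endpoints are attained only at the start and the end of $\gamma_i$, respectively. No other part of $\Gamma$ has an angle in this interval modulo $2\pi$.
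\end{itemize}
Indeed, the chain has a fixed size and is located at $x=Le_2+o(L)$. On its convex hull, therefore, $x/L\to e_2$ and $L\varphi\to s$ in $C^1$. This gives (b), and (a) on the chain. On the U-turn and the straight arc, (a) holds and $\varphi$ increases strictly up to $\pi$, by the choice of $\omega$. Near the two ends of each link the chain is straight with direction $e_1$, and $s$ is smaller at all earlier points of the chain and larger at all later ones. The same then holds for $\varphi$. The second half of $\Gamma$ satisfies (a) by symmetry, and its interior has angles in $(\pi,2\pi)$. This proves (a)--(c), and we fix such an $L$.

\emph{(iv) Making the model globally stable.} Put $P_\delta=\chi_\delta P+(1-\chi_\delta)P_0$ with $\chi_\delta$ as in Lemma~\ref{lem:tube}. Nothing changes near $\Gamma$, so $\Gamma$ remains a stable periodic orbit. It remains to show that $P_\delta$ is a test problem for small $\delta$.

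If not, then by (a) Lemma~\ref{lem:tube} provides a solution of~\eqref{eq:limit} which winds around infinitely often. By (c), for each $i$ there is a time interval during which it travels from one end of $\gamma_i$ to the other, forwards if $\kappa=1$ and backwards if $\kappa=-1$. During this interval it lies on $\gamma_i$ or on a radial segment joining two points of $\gamma_i$, and hence in the convex hull of $\gamma_i$. Since $f^T\nabla_xH_i=0$ on $\gamma_i$, property (b) gives
\[
\frac{d}{dt}H_i(z(t))=-(1-w)\,x^T\nabla_xH_i\le0 .
\]
Thus $\kappa h_i\le0$. Equality would force $w=1$ almost everywhere. The curve would then be a model orbit inside the arc $\gamma_i$ which joins its ends, so it would cover $\gamma_i$. This is impossible because $\gamma_i$ is deflected. Hence $\kappa h_1<0$ and $\kappa h_2<0$, contradicting~\eqref{eq:mirror}.
\end{proof}

\subsection{Analysis of global convergence.}

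A method which optimises has to move the parameters, and so it has to deflect trajectories. This leads to our first main result.

\begin{theorem}\label{thm:impossible}
For every local method there are a test problem and a nonempty open set of starting points whose trajectories keep a fixed positive distance from the unique optimum for as long as they exist.
\end{theorem}

\begin{proof}
If $c(1)=0$, every point is at rest for the problem $(e_1,0)$, and we apply Lemma~\ref{lem:plant} to a ball. Otherwise we use the notation of Section~\ref{sec:construction} with $a=1$.

Fix $\bar\theta$ with $\|\bar\theta\|=2$. Let $\chi$ be a radial cut-off supported in the unit ball around $(\bar\theta,-2v)$ and equal to $1$ on a smaller open ball $U$. Then $P_1=\chi\Pf+(1-\chi)P_0$ is a test problem, as $x^Tf<0$ for $x\neq0$. The half-space $\Omega=\{\kappa s<0\}$ contains $U$ and is a union of model orbits, and $\kappa f_1>0$ on $\Omega$. If no trajectory from $U$ is deflected, then $\theta$ is constant along all of them and we are done.

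Suppose that the trajectory from $z_1\in U$ is deflected, and let $r_0$ be the infimum of the times at which $V_{P_1}$ is not a multiple of $f$. By (S3), $f\ne0$ along the trajectory. On $[0,r_0]$ we have $V_{P_1}=\mu f$ with a continuous function $\mu$. It does not vanish, as the trajectory is not constant, and so it keeps its initial sign $\kappa$. The trajectory therefore follows a model orbit in $\Omega$, with $ds/dr>0$. Consequently there is $r_1>r_0$ such that the arc $\gamma$ traced for $0\le r\le r_1$ is deflected, lies in $\Omega$ and has $ds/dr>0$.

Choose $\varepsilon>0$ with $z_1-\varepsilon e_1\in U$. Let $\psi$ be a cut-off which is $1$ near $\gamma$, is supported in $\Omega\cap\{s>s(z_1)-\varepsilon\}$, and depends on $y$ only through $\|y\|$. Then $P=\psi P_1+(1-\psi)\Pf$ is an obstacle. It equals $\Pf$ near the half-line $z_1-\R_{\ge0}e_1$, so $\gamma$ is part of a ray.

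This obstacle is ordered. Along its model orbits, $dy/ds$ is $y$ multiplied by a function of $(\theta,s,\|y\|)$. For fixed $(\theta,s)$, the map which takes $y$ to its value on the plane $s=-\ell$ thus has the form $y\mapsto m(\|y\|)y$. Its Jacobian is symmetric and invertible, depends continuously on $s$, and is the identity at $s=-\ell$. It is therefore positive definite, and its first diagonal entry is $\partial H/\partial x_2$.

If some deflected ray of $P$ passes, Proposition~\ref{prop:cycle} completes the proof. If none does, the deflected rays sweep out a set with nonempty interior and stay in $\overline Z$ forever. We then apply Lemma~\ref{lem:plant} with $K=\overline Z$.
\end{proof}

\subsection{Analysis of the retraction.}

We now give up optimality and only ask that the constraint be met in the limit. Even this determines the method up to its speed.

\begin{theorem}\label{thm:rigid}
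For a local method the following are equivalent.
\begin{itemize}
\item[(1)] For every problem satisfying Assumption~\ref{as:stable}, every trajectory converges to a point of the steady state manifold.
\item[(2)] For every test problem, $\inf\|x(r)\|=0$ along every maximal forward trajectory.
\item[(3)] On the jets with $f\ne0$ the method reads $d\theta/dr=0$, $dx/dr=\lambda f$, where $\lambda$ is a positive function of the jet.
\end{itemize}
Moreover, if $F$ vanishes at no jet with $f\ne0$ and is not a multiple of $f$ at one such jet, then the method has a stable periodic orbit off the steady state manifold of some test problem.
\end{theorem}

\begin{proof}
We begin with the last statement. Let $\sigma$ be the jet in question and $a$ the norm of its $f$-value. Then $c(a)\ne0$, and after a rotation this value is $v=\kappa ae_1$. Let $P_\sigma$ be the polynomial problem with jet $\sigma$ at the origin. With a cut-off $\chi$ equal to $1$ near the origin, put
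\[
P^\alpha=\Pf+\alpha\,\chi(z/\varepsilon)\,(P_\sigma-\Pf),\qquad 0\le\alpha\le1 .
\]
Uniformly in $\alpha$, the model of $P^\alpha$ is $v+O(\varepsilon)$, and its derivative is $O(1)$ and supported in a set of diameter $O(\varepsilon)$. The variational equation of $dy/ds=(f_2,\dots,f_{n_x})/f_1$ gives $\partial H/\partial x_2=1+O(\varepsilon)$. We fix $\varepsilon$ so small that every $P^\alpha$ is an ordered obstacle.

Let $E$ be the set of those $\alpha$ for which $V_{P^\alpha}$ is somewhere not a multiple of the model. It is open in $[0,1]$, contains $1$ and does not contain $0$. Hence $\alpha_0=\inf E$ is not in $E$. For $P^{\alpha_0}$ the velocity is $\mu f$ with $\mu$ continuous and nowhere zero, so $\mu$ has the sign $\kappa$ everywhere. Thus $ds/dr$ has a positive lower bound. By compactness this persists for $\alpha\in E$ close to $\alpha_0$. For such $\alpha$ every point of $Z$ lies on a passing ray, and one of these rays is deflected. Proposition~\ref{prop:cycle} applies.

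Clearly (1) implies (2). Assume (2). If $F$ vanished at a jet $\sigma$ with $f\neq0$, then Lemma~\ref{lem:plant}, applied to $P_\sigma$ and $K=\{0\}$, would give a rest point with $x\ne0$. By the statement just proved, $F=\lambda f$ on the jets with $f\neq0$, with $\lambda$ continuous and nowhere zero. These jets form a connected set because $n_x\ge2$, so $\lambda$ has a constant sign. If it were negative, $\|x\|$ would increase for $P_0$. This proves (3).

Assume (3). At a jet in $\mathcal J$ with $f=0$, continuity makes $F$ a multiple of every nonzero vector of $\R^{n_x}$, so steady states are at rest. Every other trajectory is a model orbit with a changed time variable. As $\lambda$ is continuous and positive off the steady state manifold, it converges to $(\theta,x_s(\theta))$.
\end{proof}

In particular, every Newton-type correction of the direction $f$ fails for some globally stable model. This holds however small the correction is, and however cautious the local test which activates it.

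\section{Optimisation with memory}

A local method cannot notice that it has been travelling in a cycle. In this section we let the retraction factor record how much the parameters have moved.

\subsection{Self-adjusting retraction factor.}

With $A=\nabla_xf$ we define
\[
\tilde S=-\big(A^TA+\|f\|^2I\big)^{-1}A^T\nabla_\theta f,\qquad g=\nabla_\theta J+\tilde S^T\nabla_xJ .
\]
Under Assumption~\ref{as:stable} both functions are smooth everywhere. On the steady state manifold they equal $S$ and $\nabla\bar J$. We consider
\begin{equation}
\frac{d\theta}{dr}=-g,\qquad \frac{dx}{dr}=-\tilde Sg+\lambda f,\qquad \frac{d\lambda}{dr}=\|g\|^2,\qquad\lambda(0)>0 .
\label{eq:memory}
\end{equation}
For fixed $\lambda$ the first two equations are a local method of order one, so memory is the only ingredient added. Gains which integrate a squared error are classical in adaptive control~\cite{Ilchmann}, and cumulative gradient norms are used in tuning-free bilevel optimisation with a strongly convex inner problem~\cite{Yang}. Here the model only has to be stable.

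\subsection{Analysis of the method with memory.}

\begin{theorem}\label{thm:memory}
Let Assumption~\ref{as:stable} hold. Every solution of~\eqref{eq:memory} along which $(\theta,x)$ is bounded exists for all $r\ge0$. Along it, $\lambda$ has a finite limit, $x-x_s(\theta)\to0$ exponentially, and $\nabla\bar J(\theta)\to0$. For a test problem, $(\theta,x)$ converges to the optimum from every starting point.
\end{theorem}

\begin{proof}
Let $z(r)$ stay in a compact set $K$. Then $g$ is bounded and $\lambda$ grows at most linearly, so the solution is global. If $\lambda$ is bounded, then $\|g\|^2$ is integrable and Lipschitz in $r$, and hence $g\to0$. Otherwise $\lambda\to\infty$. In both cases
\begin{equation}
\|g\|/\lambda\to0 .
\label{eq:ratio}
\end{equation}

Put $e=x-x_s(\theta)$ and $W=e^T\Pi(\theta)e$, where $\Pi(\theta)$ is the positive definite solution of $A^T\Pi+\Pi A=-I$ at $(\theta,x_s(\theta))$. There is $\eta_0>0$ such that $f^T\nabla_xW\le-\frac12\|e\|^2$ whenever $W\le\eta_0$ and $\theta$ lies in the projection of $K$. Let $0<\eta\le\eta_0$. Every model orbit from $K$ enters the open set $\{W<\eta\}$ and remains there. By compactness, the flow $\Phi$ of the model maps $K$ into this set at some common time $t_\eta$.

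In the time $\tau=\int_0^r\lambda$, which tends to infinity, we have $dz/d\tau=f+O(\|g\|/\lambda)$. By~\eqref{eq:ratio} and Gronwall's inequality, $z(\tau+t_\eta)-\Phi_{t_\eta}(z(\tau))\to0$. Hence $\limsup W\le\eta$. As $\eta$ was arbitrary, $e\to0$.

On $K$ we have $\|\tilde S-S(\theta)\|+\|g-\nabla\bar J(\theta)\|\le C\|e\|$. Since $de/dr=\lambda f-(\tilde S-S)g$, it follows from~\eqref{eq:ratio} that
\[
\frac{dW}{dr}\le-\frac\lambda2\|e\|^2+C'\|g\|\,\|e\|^2\le-\frac{\lambda(0)}4\|e\|^2
\]
for large $r$. Thus $e$ decays exponentially. Furthermore,
\[
\frac{d\bar J}{dr}=-g^T\nabla\bar J\le-\frac12\|g\|^2+\frac{C^2}2\|e\|^2 .
\]
As $\bar J$ is bounded along the solution, $\|g\|^2$ is integrable. Therefore $\lambda$ has a finite limit, $g\to0$ and $\nabla\bar J\to0$.

For a test problem, $d\theta/dr=-\theta$ and $dx/dr=-\lambda x$ outside a compact set, so $z$ is always bounded. Since $\nabla\bar J=\theta$ and $x_s=0$, we obtain $z\to0$.
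\end{proof}

\section{Example: A hidden oscillator}

The pseudoinverse in~\eqref{eq:FTH} is discontinuous where the rank of $\nabla_xf$ changes, so this flow does not satisfy Assumption~\ref{as:regular}. We treat it directly, and allow $\lambda$ to be any positive, locally Lipschitz function of the point $z$ and the jet. No symmetry of $\lambda$ is required.

\subsection{Model and objective function.}

Let $n_\theta=1$ and $n_x=2$. We start from the oscillator and the least squares objective
\[
f=(1-\|x\|^2)\,x+(x_2,-x_1)^T,\qquad J=\tfrac12(\theta-x_1)^2 .
\]
Here $\hat S=0$, and~\eqref{eq:FTH} becomes $d\theta/dr=x_1-\theta$, $dx/dr=\lambda f$.

\subsection{Periodic orbit of the optimiser.}

For constant $\lambda$ there is the exponentially stable periodic orbit
\[
\Gamma=\Big\{\|x\|=1,\ \ \theta=\frac{x_1-\lambda x_2}{1+\lambda^2}\Big\}.
\]
For variable $\lambda$ we use $\varphi$ as time. With $\rho=\|x\|$ we have $d\rho/d\varphi=\rho(1-\rho^2)$ and $d\theta/d\varphi=(x_1-\theta)/\lambda$. For $\rho$ near $1$ and $|\theta|\le2$, one revolution at least halves $|\rho-1|$ and maps $\theta$ to a value within $C|\rho-1|$ of $p(\theta)$, where $p$ is the return map on $\rho=1$. This map is increasing, with $p(-2)>-2$ and $p(2)<2$. Hence $\theta_*=\inf\{\theta\in[-2,2]:p(\theta)<\theta\}$ is a fixed point, and $p(\theta)\ge\theta$ on $[-2,\theta_*]$. Choose $\theta_-<\theta_*<\theta_+$ arbitrarily close together, with $p(\theta_+)<\theta_+$. For small $\varepsilon$ the neighbourhood
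\[
\big\{\theta_-+2C|\rho-1|\le\theta\le\theta_+,\ \ |\rho-1|\le\varepsilon\big\}
\]
is mapped into itself. Thus $(\theta_*,1)$ lies on a stable periodic orbit $\Gamma$.

\subsection{Removing the oscillation from the model.}

The orbit $\Gamma$ has one point at each angle, and $\theta$ is not constant on it because $d\theta/dr=x_1-\theta$. No plane $\theta=\text{const}$ therefore meets $\Gamma$ at every angle. By Lemma~\ref{lem:tube}, the model~\eqref{eq:tube} satisfies Assumption~\ref{as:stable} for small $\delta$. We leave $J$ unchanged, so that $\bar J=\frac12\theta^2$.

For each fixed parameter the new model relaxes to $x=0$ from every initial state. Nevertheless, \eqref{eq:FTH} circulates forever from an open set of starting points, since the moving parameter keeps the state in the region where the model rotates. For~\eqref{eq:memory}, in contrast, we have $d\theta/dr=x_1-\theta$ and $dx/dr=-\lambda x$ outside a compact set. Hence $(\theta,x)$ is bounded, and by Theorem~\ref{thm:memory} it converges to the optimum from every starting point.

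\section{Discussion and Outlook}

Among local methods, the retraction $\lambda f$ of~\cite{FTH} is the only one which stability of the model justifies, and it is justified only while the parameters are at rest. A method in this class therefore needs problem-dependent tuning, as in~\cite{Hauswirth}, or more structure than stability, as in~\cite{Picallo}. The problems responsible for this are not hard in themselves. All of them are solved by the one flow~\eqref{eq:memory}, which uses first derivatives and no problem constants. Its retraction factor remains bounded along each of these runs.

The results have limits. The counterexample depends on the method and is built from cut-off functions, so it does not tell us how often cycles occur in mass action models. Beyond test problems and the example, Theorem~\ref{thm:memory} presupposes that $(\theta,x)$ stays bounded. We have not treated $n_x=1$, and we do not know whether Theorem~\ref{thm:impossible} holds without Assumption~\ref{as:symmetric}. Finally, momentum variables and filtered gradients also store information, but unlike $\lambda$ in~\eqref{eq:memory} they forget it. It would be interesting to know whether fading memory can suffice for global convergence.

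\end{document}
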